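# Interpolated points and the cost of tuning convex penalties: arbitrary covariates, continuous responses

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a model that is linear in its parameter and is fitted with a smooth convex loss and $J$ nonnegative convex penalties vanishing at zero. The penalty parameters are tuned over a continuous box by validation. We assume a bounded regression function, sub-Gaussian errors, and a response density bounded below on the interval to which predictions are clipped. We assume nothing about the covariates or the dimension, and we add no ridge term.

We prove an oracle inequality whose remainder has order $(J\log n+k)/n$ when the two samples have comparable size and the box has polynomial range. Here $k$ is the number of training points that the selected fit interpolates, up to a polynomially small tolerance. The term $k/n$ cannot be removed. For least squares we show that $k<8J$ with high probability in two settings: a ridge term with a bounded response density, and norm penalties with a regular joint density in polynomial dimension.

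## Theorem: convex penalties, arbitrary covariates

Let the training set $T$ and the validation set $V$ consist of $n$ and $m$ independent draws of $(x,y)$, where

$$y=g^*(x)+\epsilon,\qquad E[\epsilon\mid x]=0.$$

The covariate $x$ may have any distribution on any space. The fitted functions $g(\cdot|\theta)$ are linear in $\theta$, and $\theta$ ranges over a convex set $\Theta$ of any dimension, finite or infinite. Additive models, splines and kernel methods are included.

The penalties $P_1,\dots,P_J:\Theta\to[0,\infty)$ are convex. The loss $\rho\ge0$ is convex, $\rho(0)=0$, and $\rho'$ is 1-Lipschitz. Squared loss $u^2/2$ and Huber loss are examples. For a sample $S$, write $r_i(\theta)=y_i-g(x_i|\theta)$ and

$$L_\lambda(\theta;S)=\sum_{i\in S}\rho(r_i(\theta))+\sum_{j=1}^J\lambda_jP_j(\theta),\qquad \lambda\in\Lambda=[\lambda_{min},\lambda_{max}]^J,\quad\lambda_{min}>0.$$

Fix a tolerance $\tau\in(0,1]$, such as $n^{-10}$. Let $\mathcal G(T)$ be any nonempty set determined by $T$, each of whose members minimizes $L_\lambda(\cdot;T)$ to within $\tau^2/50$ for some $\lambda\in\Lambda$. The number of *interpolated points* of a fit is

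$$k(\theta)=\#\{i\in T:\ |\rho'(r_i(\theta))|\le\tau\}.$$

For squared loss this counts the residuals of size at most $\tau$.

Let $\bar g$ denote $g$ clipped to $[-1,1]$. The excess risk and the excess validation loss are

$$R(\theta)=E_x\big(\bar g(x|\theta)-g^*(x)\big)^2,\qquad R_V(\theta)=\frac1m\sum_{i\in V}\Big[(y_i-\bar g(x_i|\theta))^2-\epsilon_i^2\Big].$$

After a choice of units for $y$, we require the following.

**Cond 1:** $|g^*|\le1$, and $E[e^{t\epsilon}\mid x]\le e^{t^2/2}$ for all real $t$.

**Cond 2:** For some $\kappa>0$, every interval $D\subseteq[-1,1]$ has $\Pr(y\in D\mid x)\ge\kappa|D|$.

**Cond 3:** Some $\theta_0\in\Theta$ has $|g(\cdot|\theta_0)|\le1$ and $\lambda_{max}\sum_jP_j(\theta_0)\le n$.

Cond 3 holds with $\theta_0=0$ when the penalties vanish there. The model may be misspecified and the errors may be heteroscedastic. As usual, the suprema and events below are assumed measurable.

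**Theorem.** *Assume Cond 1–3. Let $a,\alpha\in(0,1)$ and put*

$$N=\Big(1+1100\,n\tau^{-2}\log\frac{\lambda_{max}}{\lambda_{min}}\Big)^J,\qquad H=\log\frac{3N}{\alpha}.$$

*With probability at least $1-\alpha-e^{-n}$, every $\theta\in\mathcal G(T)$ satisfies*

$$(1-a)R(\theta)\le R_V(\theta)+\frac{32H}{am}+\frac{36\,(H+k(\theta))}{\kappa n},\tag{1}$$

*and every minimizer $\hat\theta$ of the validation loss over $\mathcal G(T)$ satisfies*

$$(1-a)R(\hat\theta)\le(1+a)\inf_{\theta\in\mathcal G(T)}R(\theta)+\frac{66H}{am}+\frac{36\,(H+k(\hat\theta))}{\kappa n}.\tag{2}$$

If $1/\tau$, $1/\alpha$ and $\log(\lambda_{max}/\lambda_{min})$ are at most polynomial in $n$, then $H=O(J\log n)$. The count $k(\hat\theta)$ is read from the residuals of the selected fit alone.

Inequality (1) applies to any search over $\lambda$, including gradient descent that stops at a local minimum. Applying it to each fold and averaging also bounds the risk of the average of the clipped cross-validation fits. The theorem does not cover retraining on the pooled data.

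## Earlier work

Bengio [1] asked how much overfitting is caused by optimizing many hyperparameters. Lecué and Mitchell [2] gave oracle inequalities in terms of the complexity of the fitted family. Feng and Simon [3] obtained a nearly parametric remainder, linear in $J$, when the fit is Lipschitz in $\lambda$. They verify that property from a lower bound on the Hessian. The notes that prompted this work [4] obtain it by adding a ridge term to each penalty.

Without such curvature the fitted family can be very large. The lasso path can have exponentially many segments [5], although Li and Singer [6] give a polynomial bound for Gaussian perturbations of designs with at least as many rows as columns. Pseudo-dimension bounds for tuning across problem instances [7, 8, 9] need algebraic structure and grow with the number of model parameters. The theorem needs neither curvature nor algebraic structure, and its remainder does not involve the dimension.

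The idea is as follows. Nearby penalty parameters give nearly tied minimizers of a single criterion. If these fits disagree at a new covariate, the new response may fall between their predictions, and by convexity it can then be interpolated at almost no cost. By exchangeability, this can happen often only if the training set already contains interpolated points.

Several tools have precedents:

- Lemma 1 resembles the arguments of Gärtner and Welzl [10] and Campi and Garatti [11]. They count points that cannot be removed from a problem, whereas we count points that can.
- The sum in Lemma 2 is a coordinatewise analogue of the Wills functional [12, 13].
- Lemma 3 uses offset symmetrization [14].
- Geometric grids for approximate paths appear in [5].

For $A\subseteq\Theta$, let $\Pi_d(A)$ be the probability that $d$ fresh observations are all fitted exactly by a single $\theta\in A$. Set $\Pi_0=1$ and

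$$Z_q(A)=\sum_{d=0}^m\binom md q^d\,\Pi_d(A).$$

## Lemma 1: counting interpolated points

Fix $\lambda$ and $\delta>0$, and write $L=L_\lambda$. For a sample $S$, define

$$v(S)=\inf_\theta L(\theta;S),\qquad A(S)=\{\theta:L(\theta;S)\le v(S)+\delta\},$$

$$K(S)=\#\{i\in S:\ \rho(r_i(\theta))\le2\delta\text{ for some }\theta\in A(S)\}.$$

*For all $\gamma\in(0,1)$ and $d\ge0$,*

$$E\big[(1-\gamma)^{K(T)}\,\Pi_d(A(T))\big]\le\gamma^{-d}\binom{n+d}{d}^{-1}.\tag{3}$$

*Consequently, if $q>0$ and $\gamma=2qm/n\le1/2$, then*

$$E\big[e^{-2\gamma K(T)}Z_q(A(T))\big]\le2.\tag{4}$$

### Proof

Draw a sample $W$ of size $n+d$. Call a set $I$ of $d$ indices *good* if some $\theta_I\in A(W\setminus I)$ fits all observations in $I$ exactly. Deleting observations cannot increase $v$, so a good $I$ satisfies

$$v(W)\le L(\theta_I;W)=L(\theta_I;W\setminus I)\le v(W\setminus I)+\delta\le v(W)+\delta.$$

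Let $I$ and $I'$ both be good. Applying this chain to each of them gives

$$\sum_{i\in I'}\rho(r_i(\theta_I))=L(\theta_I;W)-L(\theta_I;W\setminus I')\le v(W)+\delta-v(W\setminus I')\le2\delta.$$

Thus every index in $I'\setminus I$ is counted by $K(W\setminus I)$.

Suppose good sets exist, and let $u$ be the size of their union. Every good $I$ has $K(W\setminus I)\ge u-d$, and there are at most $\binom ud$ good sets. Therefore

$$\sum_{I\text{ good}}(1-\gamma)^{K(W\setminus I)}\le\binom ud(1-\gamma)^{u-d}\le\gamma^{-d},$$

because a binomial probability is at most one. If there is no good set, the sum is zero.

Now take expectations. By exchangeability, each of the $\binom{n+d}d$ index sets contributes the left side of (3). This proves (3).

For (4), use $e^{-2\gamma}\le1-\gamma$ and $\binom md/\binom{n+d}d\le(m/n)^d$. The expectation is then at most $\sum_d(qm/(\gamma n))^d\le2$. ∎

## Lemma 2: products over a convex set

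*Assume Cond 2, and let $A\subseteq\Theta$ be fixed, nonempty and convex. Let $(x_i,f_i)$, $i\le m$, be independent pairs in which $x_i$ has the covariate distribution. Each $f_i:\mathbb R\to[0,\infty)$ is a random Lipschitz function that is constant on $(-\infty,-1]$ and on $[1,\infty)$. Suppose*

$$E[f_i(s)\mid x_i]\le1\ \text{ for all }s,\qquad E\big[|f_i'(s)|\mid x_i\big]\le q\kappa\ \text{ for almost all }s.$$

*Then*

$$E\sup_{\theta\in A}\prod_{i=1}^m f_i\big(g(x_i|\theta)\big)\le Z_q(A).$$

### Proof

Condition on $x_1,\dots,x_m$. For a function $f$ as above, define a measure on intervals by

$$\nu_f=\int_0^\infty\ \sum_{C\text{ a component of }\{f>h\}}\delta_C\ dh,$$

where $\delta_C$ is the unit mass at $C$. Then $f(s)=\nu_f\{C:s\in C\}$.

Let $\mathcal H$ be the set of tuples of intervals $(C_1,\dots,C_m)$ for which some $\theta\in A$ has $g(x_i|\theta)\in C_i$ for all $i$. For each $\theta\in A$, the product in the lemma is at most $(\bigotimes_i\nu_{f_i})(\mathcal H)$. By independence, the conditional expectation of the supremum is at most $(\bigotimes_i\nu_i)(\mathcal H)$, where $\nu_i=E[\nu_{f_i}\mid x_i]$.

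A component of $\{f>h\}$ that meets $[b,c]$ either contains $b$ or has its left endpoint in $[b,c]$. At such an endpoint $f=h$. Banach's indicatrix formula states that

$$\int\#\{s\in[b,c]:f(s)=h\}\,dh=\int_b^c|f'|.$$

Hence $\nu_f\{C:C\cap[b,c]\ne\emptyset\}\le f(b)+\int_b^c|f'|$.

Take expectations and apply Cond 2. Since every interval is an increasing union of compact intervals, every nonempty interval $D$ satisfies

$$\nu_i\{C:C\cap D\ne\emptyset\}\le1+q\Pr(y\in D\mid x_i)=\mu_i\{C:C\cap D\ne\emptyset\}.\tag{5}$$

Here $\mu_i$ is the unit mass at the interval $\mathbb R$, plus $q$ times the conditional law of the singleton $\{y\}$ given $x_i$. When $D$ is empty, the first and last expressions in (5) both vanish.

Now fix $C_l$ for all $l\ne i$. The corresponding section of $\mathcal H$ is $\{C:C\cap D\neq\emptyset\}$, where

$$D=\{g(x_i|\theta):\ \theta\in A,\ g(x_l|\theta)\in C_l\text{ for all }l\ne i\}.$$

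This is a linear image of a convex set, so it is an interval. By (5) and Fubini's theorem, we may replace $\nu_i$ by $\mu_i$ one index at a time without decreasing the measure of $\mathcal H$. Finally,

$$\Big(\bigotimes_i\mu_i\Big)(\mathcal H)=\sum_{I\subseteq\{1,\dots,m\}}q^{|I|}\Pr\big(\exists\theta\in A:\ g(x_i|\theta)=y_i\ \forall i\in I\ \big|\ x_1,\dots,x_m\big).$$

Averaging over the covariates gives $Z_q(A)$. ∎

## Lemma 3: validation error over a convex set

*Assume Cond 1 and Cond 2. Let $A\subseteq\Theta$ be fixed, nonempty and convex. For $a\in(0,1)$ and $0<t\le a/32$,*

$$E\sup_{\theta\in A}\exp\Big(tm\big[(1-a)R(\theta)-R_V(\theta)\big]\Big)\le Z_{9t/\kappa}(A).$$

### Proof

Write $mR_V(\theta)=\sum_ie_i(\theta)$, where $e_i=u_i^2-2\epsilon_iu_i$ and $u_i=\bar g(x_i|\theta)-g^*(x_i)$. Let $e_i'$ be the same quantities on an independent copy of $V$. By Jensen's inequality, replacing $mR(\theta)$ by $\sum_ie_i'(\theta)$ can only increase the expectation. Also

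$$(1-a)e_i'-e_i=(1-\tfrac a2)(e_i'-e_i)-\tfrac a2(e_i'+e_i).$$

Exchanging an observation with its copy changes the sign of the first term only. We may therefore multiply that term by an independent uniform sign $\xi_i$. Separating the two samples by Cauchy–Schwarz bounds the expectation by

$$E\sup_{\theta\in A}\exp\Big(t\sum_ic_ie_i(\theta)\Big),\qquad c_i=(2-a)\xi_i-a.$$

This has the form treated in Lemma 2, with

$$f_i(s)=\exp\big(tc_i(u^2-2\epsilon_iu)\big),\qquad u=\max(-1,\min(s,1))-g^*(x_i).$$

We have $|c_i|\le2$ and $|u|\le2$. Cond 1 and the bound $\cosh b\le e^{b^2/2}$ give

$$E[f_i(s)\mid x_i]\le e^{8t^2u^2-atu^2}\cosh(2tu^2)\le e^{-tu^2(a-16t)}\le1.$$

The same calculation with $2t$ in place of $t$ gives $E[f_i(s)^2\mid x_i]\le1$. Moreover $|f_i'|\le4t|u-\epsilon_i|f_i$ and $E[(u-\epsilon_i)^2\mid x_i]\le5$. By Cauchy–Schwarz,

$$E\big[|f_i'(s)|\mid x_i\big]\le4\sqrt5\,t\le9t.$$

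Lemma 2 applies with $q=9t/\kappa$. ∎

## Proof of the theorem

Put $\delta=\tau^2/25$ and $\eta=\tau^2/(550n)$. We write $v_\lambda,A_\lambda,K_\lambda$ for the objects of Lemma 1 computed on $T$. Each $A_\lambda$ is nonempty and convex.

**Covering the fitted models.** Let $G$ be an independent standard normal variable. Cond 1 gives

$$Ee^{\epsilon^2/4}=Ee^{\epsilon G/\sqrt2}\le Ee^{G^2/4}=\sqrt2.$$

Thus $\sum_T\epsilon_i^2\le6n$ with probability at least $1-e^{-n}$. On this event, Cond 3 and the bound $\rho(u)\le u^2/2$ give, for all $\lambda$,

$$v_\lambda\le L_\lambda(\theta_0;T)\le\sum_{i\in T}(\epsilon_i^2+4)+n\le11n.$$

Let $\Lambda_0\subseteq\Lambda$ be the grid with coordinates $\lambda_{min}(1+\eta)^l$, $l=0,1,\dots$. It has at most $N$ points. For each $\lambda\in\Lambda$, some $\lambda'\in\Lambda_0$ satisfies $L_{\lambda'}\le L_\lambda\le(1+\eta)L_{\lambda'}$. If $\theta$ minimizes $L_\lambda$ to within $\delta/2$, then

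$$L_{\lambda'}(\theta;T)\le(1+\eta)v_{\lambda'}+\delta/2\le v_{\lambda'}+\delta.$$

Hence, on this event,

$$\mathcal G(T)\subseteq\bigcup_{\lambda\in\Lambda_0}A_\lambda.\tag{6}$$

**Comparing the two counts.** A convex function with a 1-Lipschitz derivative satisfies

$$\rho(u)\ge\rho(b)+\rho'(b)(u-b)+\tfrac12(\rho'(u)-\rho'(b))^2.$$

Taking $b=0$ gives $\rho'(u)^2\le2\rho(u)$. Taking $b=(u+u')/2$ and adding the inequalities for $u$ and $u'$ gives

$$\tfrac12\rho(u)+\tfrac12\rho(u')-\rho(b)\ge\tfrac18(\rho'(u)-\rho'(u'))^2.$$

Let $\theta,\theta'\in A_\lambda$. The criterion at their midpoint is at least $v_\lambda$, so

$$\sum_{i\in T}\big(\rho'(r_i(\theta))-\rho'(r_i(\theta'))\big)^2\le8\delta.\tag{7}$$

If $\rho(r_i(\theta'))\le2\delta$, it follows that $|\rho'(r_i(\theta))|\le(2+\sqrt8)\sqrt\delta\le\tau$. Therefore

$$K_\lambda\le k(\theta)\qquad\text{for every }\theta\in A_\lambda.\tag{8}$$

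**The uniform bound.** Set

$$t=\min\Big\{\frac a{32},\frac{\kappa n}{36m}\Big\},\qquad q=\frac{9t}\kappa,\qquad\gamma=\frac{2qm}n\le\frac12.$$

Apply Lemma 3 conditionally on $T$, and then apply (4). For each $\lambda\in\Lambda_0$,

$$E\sup_{\theta\in A_\lambda}\exp\Big(tm\big[(1-a)R(\theta)-R_V(\theta)\big]-2\gamma K_\lambda\Big)\le2.$$

By Markov's inequality and a union bound, outside an event of probability $2Ne^{-H}=2\alpha/3$,

$$(1-a)R(\theta)-R_V(\theta)\le\frac H{tm}+\frac{36K_\lambda}{\kappa n}\qquad\text{for all }\lambda\in\Lambda_0,\ \theta\in A_\lambda.$$

Together with (6) and (8), this proves (1).

**The oracle inequality.** Using $T$ alone, choose $\theta^\circ\in\mathcal G(T)$ with $R(\theta^\circ)\le\inf_{\mathcal G(T)}R+1/m$. Put $t_0=a/32$ and $b=t_0+2t_0^2$. Since $bu_i^2\le4b\le1$, we have

$$E[e^{t_0e_i(\theta^\circ)}\mid T]\le E[e^{bu_i^2}\mid T]\le1+b(1+4b)R(\theta^\circ)\le e^{t_0(1+a)R(\theta^\circ)}.$$

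So, outside an event of probability $e^{-H}\le\alpha/3$,

$$R_V(\hat\theta)\le R_V(\theta^\circ)\le(1+a)R(\theta^\circ)+\frac{32H}{am}.$$

Substituting this into (1) and using $(1+a)/m\le2H/(am)$ gives (2). ∎

## Lemma 4: the count and Cond 2 are both needed

*Let $m=n\ge3$, $\tau=n^{-2}$ and $1\le k_0\le n$. There is a least squares problem with $J=2$ and $\Lambda=[1,2]^2$ that satisfies Cond 1–3 with $\kappa=1/2$ and has the following property. If $\mathcal G(T)$ is the set of exact minimizers, then with probability $1-O(1/k_0)$,*

$$\inf_{\mathcal G(T)}R\le n^{-2},\qquad k(\hat\theta)\le2k_0,\qquad R(\hat\theta)\ge\frac{k_0}{5n}.$$

*There is also a problem satisfying Cond 1 and Cond 3, but not Cond 2, for which the same holds with $k(\hat\theta)=0$.*

Here $H=O(\log n)$ for fixed $\alpha$. Thus the order $k/n$ in (2) is attained when $k_0\gg\log n$.

### Proof

Put $p=n^3$. With probability $k_0/n$ let $x$ be uniform on $\{1,\dots,p\}$, and otherwise let $x=0$. Let $y$ be independent of $x$ and uniform on $[-1,1]$, so that $g^*=0$.

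List the $M=2^p$ points of $\{\pm\frac12\}^p$ as $b_1,\dots,b_M$, with consecutive points differing in one coordinate. Put $b_0=0$. The parameter is $\theta=(\beta,s)\in[-\frac12,\frac12]^p\times[0,1]^M$, with $g(j|\theta)=\beta_j$ and $g(0|\theta)=0$. Define

$$b(s)=\sum_ls_l(b_l-b_{l-1}),\qquad c_l=1+\frac l{M+1},$$

$$P_1=\frac1M\sum_lc_ls_l+\omega\|\beta-b(s)\|_2^2,\qquad P_2=\frac1M\sum_l(1-s_l).$$

Choose $\omega>0$ so small that, throughout $\Theta$, each $s_l$-derivative of the quadratic term has absolute value below $1/(2M(M+1))$.

The sign of $\partial L_\lambda/\partial s_l$ then forces $s_l=1$ when $c_l\le\lambda_2/\lambda_1-1/(2M+2)$. It forces $s_l=0$ when $c_l\ge\lambda_2/\lambda_1+1/(2M+2)$. At most one index is left undecided. So at a minimizer, $b(s)$ lies on the polygonal path $b_0,b_1,\dots,b_M$, and each vertex occurs for some $\lambda$. For every $j$ absent from the training covariates, $\beta_j=b(s)_j$. In particular, the vertex $b_0$ gives risk at most $k_0/p\le n^{-2}$.

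Call an observation *rare* if $x\ne0$. By Chebyshev's inequality and union bounds, the following all hold with probability $1-O(1/k_0)$:

- The rare observations in $T\cup V$ have distinct covariates.
- $T$ has at most $2k_0$ rare observations, and no response in $[-\tau,\tau]$.
- Summing over the rare observations in $V$, we have $\sum(\frac14-|y_i|)\le-k_0/8$ and $|\sum2(b_1)_{x_i}y_i|<k_0/8$.

On this event, a vertex that matches the signs of the rare validation responses has $nR_V\le-k_0/8$. Every fit from the first segment $[b_0,b_1]$ has $nR_V>-k_0/8$. The selected fit therefore comes from a later segment, and all but $n+1$ of its coordinates $\beta_j$ equal $\pm\frac12$. Hence

$$R(\hat\theta)\ge\frac{k_0}{4n}\Big(1-\frac{n+1}p\Big)\ge\frac{k_0}{5n}.$$

Only rare training points can be interpolated, so $k(\hat\theta)\le2k_0$.

For the second claim, let $y$ be a uniform random sign. The argument is unchanged, and every residual now has size at least $1/2$. ∎

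## Lemma 5: few interpolated points, squared loss

We now bound the count in advance. Assume Cond 1 and Cond 3, take $\rho(u)=u^2/2$ and $g(x|\theta)=\langle x,\theta\rangle$, and suppose that minimizers exist. We treat two cases.

**(a) Ridge term.** The covariate lies in the unit ball of a Hilbert space. The penalty $\sum_j\lambda_jP_j$ is $w$-strongly convex for all $\lambda\in\Lambda$. The conditional density of $y$ is at most $D$, where $D\ge1$. Put $Q=4D\sqrt n\,(1+n/w)^2$.

**(b) Continuous covariates.** The vector $z=(x,y)\in\mathbb R^{p+1}$ has a density $\pi$. For some $s>0$, the envelope $\pi^+(z)=\sup_{\|u\|_2\le s}\pi(z+u)$ has integral at most 2. Fix $M\ge s$ and $\zeta\in(0,1]$, and put $Q=144n^2M/(s\zeta)$.

*Suppose that*

$$\tau\le\min\Big\{(nQ)^{-2},\ \big(1+1100\,n\log(\lambda_{max}/\lambda_{min})\big)^{-1}\Big\}.$$

*The following holds outside an event of probability $\tau+e^{-n}$. In case (a), $k(\theta)<8J$ for all $\theta\in\mathcal G(T)$. In case (b), if $\max_{i\in T}\|z_i\|_2\le M$, then $k(\theta)<8J$ for all $\theta\in\mathcal G(T)$ with $\max_{i\in T}|r_i(\theta)|\ge\zeta$.*

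### Proof

Fix $\lambda$ and a set $I$ of $d=8J$ training indices. Let $r$ be the residual vector of the exact fit, which is unique. Let $F$ be the event that $|r_i|\le2\tau$ for all $i\in I$. In case (b), include in $F$ the conditions $\max_i\|z_i\|_2\le M$ and $\max_i|r_i|\ge\zeta/2$. We show below that

$$\Pr(F)\le(Q\tau)^d.\tag{9}$$

This suffices. By (6) and (7), the residual vector of any $\theta\in\mathcal G(T)$ is within $\tau$ of that of an exact fit on the grid $\Lambda_0$. So if the conclusion fails, $F$ occurs for some grid point and some $I$. Since $N\le\tau^{-3J}$, the probability of this is at most $\tau^{-3J}(nQ\tau)^{8J}\le\tau^J\le\tau$.

**Case (a).** Let $y,y'$ be response vectors that agree outside $I$, with fits $\theta,\theta'$ and residuals $r,r'$. Let $X$ be the design operator, so that $\|X\|^2\le n$. Strong convexity gives

$$\langle r-r',X(\theta-\theta')\rangle\ge w\|\theta-\theta'\|^2.$$

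This implies both of the inequalities

$$\|y-y'\|\le(1+n/w)\|r-r'\|,\qquad\|r-r'\|^2\le\langle r_I-r_I',\,y_I-y_I'\rangle.$$

Combining them gives $\|y-y'\|\le(1+n/w)^2\|r_I-r'_I\|$. Given the rest of the data, the values of $y_I$ for which $F$ occurs therefore have diameter at most $4\tau\sqrt n(1+n/w)^2$. The density bound yields (9).

**Case (b).** Let $\mathbf Z$ be the matrix with rows $z_i$. For $l\notin I$, let $F_l$ be the part of $F$ on which $|r_l|\ge\zeta/2$. These sets cover $F$, because $2\tau<\zeta/2$.

Restrict $r$ to $I\cup\{l\}$ and normalize it. On $F_l$, the result is within $\beta=6\tau\sqrt n/\zeta$ of $\pm\mathbf e_l$, where $\mathbf e_l$ is the $l$th coordinate vector. Put $\phi=s/(2\sqrt nM)\le1/2$. We may assume $3\beta\le\phi$, since otherwise (9) is trivial.

Choose a maximal $3\beta$-separated set of points $h$ in the ball of radius $\phi$ in $\mathbb R^I$. It has at least $(\phi/3\beta)^d$ elements. Let $O_h$ be the planar rotation that takes $\mathbf e_l$ to

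$$b_h=h+\sqrt{1-\|h\|^2}\,\mathbf e_l.$$

Replacing $\mathbf Z$ by $O_h\mathbf Z$ leaves the criterion unchanged and replaces $r$ by $O_hr$. On $O_hF_l$, the normalized restricted residual is thus within $\beta$ of $\pm b_h$. For $h\ne h'$ we have $\|b_h\pm b_{h'}\|>2\beta$, so the sets $O_hF_l$ are disjoint.

For $\mathbf Z\in F_l$, the rotation changes only the $d+1$ rows in $I\cup\{l\}$. It moves each of them by at most $2\phi\sqrt nM=s$. Let $\tilde\pi$ be the product of $\pi^+$ over these rows and $\pi$ over the others. Rotations preserve Lebesgue measure, so

$$\Pr(F_l)\le\int_{O_hF_l}\tilde\pi\qquad\text{for each }h.$$

Summing over $h$ and using $\int\tilde\pi\le2^{d+1}$ gives $\Pr(F_l)\le2^{d+1}(3\beta/\phi)^d$. Summing over $l$ gives (9). ∎

## Example penalties

In these examples the loss is squared, Cond 1–3 hold, and $\mathcal G(T)$ is the set of exact minimizers. We take $1/\alpha$ and $\log(\lambda_{max}/\lambda_{min})$ to be at most polynomial in $n$. Whenever Lemma 5 covers all fits with a polynomial $Q$, we can choose $\tau$ polynomially small, and (2) becomes

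$$(1-a)R(\hat\theta)\le(1+a)\inf_{\mathcal G(T)}R+O\Big(\frac{J\log n}{am}+\frac{J\log n}{\kappa n}\Big).\tag{10}$$

**Ridge and elastic net.** Case (a) gives (10) when $1/w$ and $D$ are polynomial in $n$. The same holds for any convex penalties with an added ridge term, with no condition on their derivatives.

**Norm penalties without a ridge term.** Let $\Theta=\mathbb R^p$, and let the $P_j$ be seminorms with $\lambda_{min}\sum_jP_j(\theta)\ge c\|\theta\|_2$. Differentiating $L_\lambda(b\theta;T)$ at $b=1$ shows that a minimizer satisfies

$$\langle r,X\theta\rangle=\sum_j\lambda_jP_j(\theta)\ge c\|\theta\|_2.$$

If $\theta\ne0$ and all $\|z_i\|_2\le M$, this forces $\max_i|r_i|\ge c/(nM)$. If $\theta=0$, then $\max_i|r_i|\ge1/2$ outside an event of probability $(1-\kappa)^n$, by Cond 2.

Under its density condition, case (b) therefore covers every fit, with $\zeta=\min\{1/2,c/(nM)\}$. This gives (10) when $1/s$, $M$ and $1/c$ are polynomial in $n$. The failure probability increases by at most $\tau+(1-\kappa)^n+n\Pr(\|z\|_2>M)$. The constant $c$ is as follows.

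- **Lasso**, with one parameter per block of coordinates: $c=\lambda_{min}$.
- **Generalized lasso**, with $P_j=\|D_j\theta\|_1$ and the stacked $D_j$ of full column rank: $c$ is $\lambda_{min}$ times the smallest singular value of the stacked matrix.
- **Group lasso**, with possibly overlapping groups that cover all coordinates: $c=\lambda_{min}$.

The density condition allows $p\gg n$. Suppose that $g^*$ is $\ell$-Lipschitz and that $\epsilon$ is Gaussian and independent of $x$. Then $\int\pi^+$ is at most the product of the envelope integrals of $x$ at radius $s$ and of $\epsilon$ at radius $s(1+\ell)$.

If $x$ is uniform on $[0,1]^p$, its envelope integral is at most $(1+2s)^p$. If $x$ is any random vector plus independent $N(0,\sigma^2I)$ noise, it is at most $Ee^{s\|G\|_2/\sigma}$, where $G\sim N(0,I_p)$. The one-dimensional form of this last bound handles $\epsilon$. In both cases $1/s$ can be taken polynomial in $p$, $\ell$ and the inverse noise levels.
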